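\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Img}{\mathrm{Image}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Hq}{\mathbf{H}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\lea}{<^{+}}
\newcommand{\gea}{>^{+}}
\newcommand{\lel}{<^{\log}}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\title{A Greedy Proof of the Quantum EL Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Epstein's Quantum EL Theorem. The theorem concerns
an elementary projection of rank greater than $2^m$ on $n$ qubits. Relative
to $(n,m)$ and up to a logarithmic term, its image has a state of complexity
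at most $3(n-m)$ plus the information that the halting sequence has about the
projection. Our proof uses one greedy loop and the diagonal of the
projection, and it gives the coefficient $2$ in place of $3$. An additional
variance computation gives the coefficient $1$, which is optimal.
\end{abstract}

\section{Introduction}

Quantum coding schemes such as Schumacher compression \cite{Sch95} work by
projecting a message onto a subspace. Algorithmic Information Theory assigns
a complexity to each individual quantum state, so one can ask how simple the
simplest state of such a subspace is.

For sets of strings, the corresponding question is answered by the EL Theorem
of Epstein and Levin \cite{Lev16,Eps19}. A finite set of large algorithmic
probability has a simple member, unless the halting sequence $\ch$ has much
information about the set. Epstein \cite{Eps23} proved the quantum analogue:
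if $P$ is an elementary projection of rank greater than $2^m$ on $n$ qubits,
then, relative to $(n,m)$,
\begin{equation}\label{eq:epstein}
\min_{\ket{\phi}\in\Img(P)}\Hq(\ket{\phi})\lel 3(n-m)+\I(\langle P\rangle;\ch).
\end{equation}
That proof starts from a simple probability measure for which $P$ is typical.
It samples states from the unit sphere, applies Hoeffding's inequality, passes
to elementary states, and builds a randomness test. This bounds the left side
in terms of the \emph{stochasticity} of $P$. A separate lemma, whose proofs
use left-total machines or the digits of Chaitin's $\Omega$, then bounds
stochasticity by information with $\ch$.

In this paper we prove (\ref{eq:epstein}) without any of these steps. We
collect programs for projections in a pool as they halt. Whenever the pool
weighs more than $2^{-j}$, we print a basis state that overlaps many of the
projections and remove their programs. Few states get printed, so they are
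simple. The programs that are never removed have little weight, so $\ch$
shortens each of them by about $j$ bits. Once $j$ is slightly larger than
$\I(\langle P\rangle;\ch)$, a shortest program for $P$ must therefore be
removed.

The whole proof consists of Lemma~\ref{lmm} and Theorem~\ref{thm:main}. It
relies only on the textbook facts listed in Section~\ref{sec:conv}. The rest
of the paper is not needed for (\ref{eq:epstein}). There we lower the
coefficient of $n-m$ to $1$, show that this is optimal, and extend the bound
to computable projections.

\section{Related Work}

Background on Kolmogorov complexity can be found in \cite{DH10,LV08}. The
complexity of pure states used here is Epstein's variant \cite{Eps23} of a
definition of Vit\'anyi \cite{Vit00}. A different measure was introduced by
G\'acs \cite{Gac01}.

The classical EL Theorem has been proved with exponential tests
\cite{Lev16,Eps22}, with a game \cite{MSV12}, and with random sampling
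\cite{Eps19}. The closest to our setting is the short argument for computable
measures in \cite[Section~3]{Eps22}. All of these arguments first treat
stochastic sets, and need the stochasticity lemma to reach the halting
sequence. Our Lemma~\ref{lmm} is a form of the EL Theorem for uniform
measures, and we claim no novelty for its statement.

The ingredients of its proof also have precedents. Vereshchagin and Vit\'anyi
\cite{VV10} used greedy on-line covering in a forerunner of the EL Theorem;
see also \cite{VS17}. Choosing each element by averaging is the key step in
\cite{Lev16}. Rescaling a light set of programs to get short descriptions
relative to $\ch$ appears in the proofs of the stochasticity lemma
\cite{Lev16,Eps22}. Our contribution is to run the greedy covering directly on
the halting programs, with a weight threshold, so that no intermediate measure
or test is needed. The final step of projecting a simple state into the image
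of $P$ is taken from \cite{Eps23}.

\section{Conventions}\label{sec:conv}

Throughout, $0\le m<n$ are integers, and everything is relativized to $(n,m)$.
That is, every algorithm, including the universal one, receives this pair for
free. Implicit constants do not depend on $n$, $m$, or the projection.
Logarithms are in base $2$. We write $\lea f$, $\gea f$, and $\lel f$ for
$<f+O(1)$, $>f-O(1)$, and $<f+O(\log(|f|+2))$.

Let $U$ be a universal prefix-free machine. A program $p$ has length $\|p\|$
and \emph{weight} $2^{-\|p\|}$. The complexity $\K(a)$ is the length of a
shortest program for the string $a$, and $\K(a|\ch)$ is the same quantity with
the halting sequence $\ch$ as an oracle. We put
$\I(a;\ch)=\K(a)-\K(a|\ch)$, so that $\I(a;\ch)\gea 0$. We use the following
standard facts \cite{DH10,LV08}.
\begin{itemize}
\item A fixed computable map increases complexity by at most $O(1)$, and
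$\K(j)\lea 2\log j$ for integers $j\ge1$.
\item \emph{Kraft's inequality.} The halting programs have total weight at
most $1$.
\item \emph{The coding theorem, relative to $\ch$.} If the functions
$\mu_j\ge0$ are lower computable from $j$ and $\ch$, and $\sum_a\mu_j(a)\le1$
for each $j$, then $\K(a|\ch)\lea\K(j)-\log\mu_j(a)$.
\end{itemize}

A state of $n$ qubits is a unit vector in the complex space with orthonormal
basis $\ket{x}$, $x\in\{0,1\}^n$. A projection is a matrix $P$ with
$P=P^*=P^2$. Its rank equals its trace $\Tr P$. A state or matrix is
\emph{elementary} if its entries have rational real and imaginary parts. We
identify an elementary object $A$ with a string $\langle A\rangle$ that
encodes it in a fixed effective way.

\section{Quantum Projections}

\begin{dff}[Complexity of a State \cite{Vit00,Eps23}]
The complexity $\Hq(\ket{\phi})$ of a state $\ket{\phi}$ is the minimum of
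$\K(\ket{\psi})-\log|\braket{\phi|\psi}|^2$ over all elementary states
$\ket{\psi}$.
\end{dff}

Let $P$ be a projection and $\ket{\psi}$ an elementary state with
$P\ket{\psi}\ne0$. The normalization $\ket{\phi}$ of $P\ket{\psi}$ satisfies
$|\braket{\phi|\psi}|^2=\bra{\psi}P\ket{\psi}$. Hence
\begin{equation}\label{eq:project}
\min_{\ket{\phi}\in\Img(P)}\Hq(\ket{\phi})\le\K(\ket{\psi})-\log\bra{\psi}P\ket{\psi}.
\end{equation}

\begin{lmm}\label{lmm}
Let a nonempty finite set $S$ of strings and an integer $d\ge0$ be computable
from $(n,m)$. Let $D$ be a partial computable map from strings to subsets of
$S$ of size at least $2^{-d}|S|$. Then, whenever $D(a)$ is defined,
\[
\min_{x\in D(a)}\K(x)\lel d+\I(a;\ch).
\]
The implicit constant depends only on $U$ and the algorithms for $S$, $d$,
and $D$.
\end{lmm}

\begin{proof}
Say that $x\in S$ \emph{hits} a program $p$ if $x\in D(U(p))$. Given $j\ge1$,
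enumerate without repetition the programs $p$ for which $D(U(p))$ is defined,
and add them one at a time to an initially empty pool. After each addition,
run the following loop.
\begin{quote}
While the pool weighs more than $2^{-j}$, print the first $x\in S$ that hits
at least a $2^{-d}$ fraction of the pool by weight, and remove from the pool
the programs that it hits.
\end{quote}
Such an $x$ exists by averaging, since each program in the pool is hit by at
least a $2^{-d}$ fraction of $S$.

Each printing removes weight more than $2^{-j-d}$, so by Kraft's inequality
there are fewer than $2^{j+d}$ printings in all. A printed $x$ is specified by
$j$ and its position in the output, written with exactly $j+d$ bits. Thus
\begin{equation}\label{eq:printed}
\K(x)\lea d+j+\K(j).
\end{equation}

Say that a program \emph{survives} if it enters the pool and is never removed.
This can be decided from $j$ and $\ch$. Any finitely many survivors are in the
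pool together at the end of some run of the loop, so the survivors have total
weight at most $2^{-j}$. The coding theorem therefore applies to
\[
\mu_j(b)=2^j\sum\{2^{-\|p\|}: p\text{ survives and }U(p)=b\}.
\]
Let $p$ be a shortest program for $a$. It enters the pool. If it survives,
then $\K(a|\ch)\lea\K(j)+\K(a)-j$, that is,
\[
j-\K(j)\le\I(a;\ch)+c
\]
for a constant $c$ independent of $a$ and $j$. Take the least $j\ge1$ that
violates this inequality. Since $\K(j)\lea2\log j$, we have
$j+\K(j)\lel\I(a;\ch)$. For this $j$ the program $p$ is removed, so some
printed $x$ lies in $D(a)$, and (\ref{eq:printed}) gives the bound.
\end{proof}

\begin{thm}[Quantum EL Theorem]\label{thm:main}
Relative to $(n,m)$, every elementary projection $P$ on $n$ qubits of rank
greater than $2^m$ satisfies
\[
\min_{\ket{\phi}\in\Img(P)}\Hq(\ket{\phi})\lel 2(n-m)+\I(\langle P\rangle;\ch).
\]
In particular, (\ref{eq:epstein}) holds.
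\end{thm}

\begin{proof}
Let $S=\{0,1\}^n$ and $d=n-m+1$. On the decidable set of such projections $P$,
define $D(P)=\{x\in S:\bra{x}P\ket{x}\ge2^{-d}\}$. The diagonal entries of $P$
are at most $1$, so
\[
2\cdot2^{n-d}=2^m<\Tr P\le|D(P)|+2^{n-d}.
\]
Thus $|D(P)|>2^{-d}|S|$, and Lemma~\ref{lmm} gives an $x\in D(P)$ with
$\K(\ket{x})\lel d+\I(\langle P\rangle;\ch)$. Since
$-\log\bra{x}P\ket{x}\le d$, the theorem follows from (\ref{eq:project}).
\end{proof}

\subsection{The Optimal Coefficient}

Theorem~\ref{thm:main} pays $n-m$ once for the density of $D(P)$ and once for
the overlap. The first cost disappears if basis states are replaced by states
with random phases. The variance computation below is the usual one from
randomized trace estimation \cite{Hut89,IE04}.

\begin{thm}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, and relative to $(n,m)$,
\[
\min_{\ket{\phi}\in\Img(P)}\Hq(\ket{\phi})\lel (n-m)+\I(\langle P\rangle;\ch).
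\]
\end{thm}

\begin{proof}
Let $S$ consist of the elementary states
\[
\ket{\psi}=\Big(\frac{1+i}{2}\Big)^{n}\sum_{x\in\{0,1\}^n}s_x\ket{x},
\qquad s_x\in\{1,i,-1,-i\},
\]
and let $D(P)=\{\ket{\psi}\in S:\bra{\psi}P\ket{\psi}\ge2^{m-n-2}\}$. Let $r$
be the rank of $P$. As $r>2^m$, we have $r\ge2$. For uniformly random
$\ket{\psi}\in S$, put
\[
X=2^n\bra{\psi}P\ket{\psi}=r+\sum_{x\ne y}\overline{s_x}s_yP_{xy}.
\]
The random variables $\overline{s_x}s_y$, indexed by ordered pairs $x\ne y$,
have mean zero and are orthonormal. So $X$ has mean $r$ and variance
$\sum_{x\ne y}|P_{xy}|^2\le\Tr P^2=r$. By Chebyshev's inequality,
$\Pr(X<r/4)\le16/(9r)\le8/9$. Hence $|D(P)|\ge|S|/9$. Lemma~\ref{lmm} with
$d=4$ gives $\ket{\psi}\in D(P)$ with
$\K(\ket{\psi})\lel\I(\langle P\rangle;\ch)$. Now apply (\ref{eq:project}).
\end{proof}

The next construction is a quantum counterpart of an example in the
introduction of \cite{Lev16}. The case $j=0$ shows that the coefficient of
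$n-m$ in Theorem~\ref{thm:sharp} cannot be lowered. The case $j=m=n-1$ shows
the same for the coefficient of $\I(\langle P\rangle;\ch)$.

\begin{prp}
For all integers $0\le j\le m<n$ there is an elementary projection $P$ on $n$
qubits, of rank greater than $2^m$, such that, relative to $(n,m)$,
\[
\I(\langle P\rangle;\ch)\lel j
\qquad\text{and}\qquad
\min_{\ket{\phi}\in\Img(P)}\Hq(\ket{\phi})\ge(n-m)+j-2.
\]
\end{prp}

\begin{proof}
Let $\ell=n-m-1$. For $y\in\{0,1\}^\ell$, let $E_y$ project onto the span of
the $2^{m+1}$ basis states whose labels begin with $y$. For elementary
$\ket{\psi}$ put $w_y(\psi)=2^{-\K(\ket{\psi})}\bra{\psi}E_y\ket{\psi}$. Since
$\sum_{y,\psi}w_y(\psi)\le1$, fewer than half of the strings $y$ have
$\sum_\psi w_y(\psi)>2^{1-\ell}$. By counting programs, fewer than half have
$\K(y|\ch)<\ell-1$. Fix a $y$ with neither property. Then the set
$B=\{\ket{\psi}:w_y(\psi)>2^{1-\ell-j}\}$ has fewer than $2^j$ members.

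Let $P$ project onto the space of vectors in $\Img(E_y)$ that are orthogonal
to $B$. This space is given by linear equations over $\mathbb{Q}(i)$, so $P$
is elementary. Its rank exceeds $2^{m+1}-2^j\ge2^m$. Let $\ket{\phi}$ be a
state in $\Img(P)$. It is orthogonal to $B$, and every elementary
$\ket{\psi}\notin B$ satisfies
$2^{-\K(\ket{\psi})}|\braket{\phi|\psi}|^2\le w_y(\psi)\le2^{1-\ell-j}$. So
$\Hq(\ket{\phi})\ge\ell+j-1$, as required.

The set $B$ can be enumerated from $j$ and $y$, so $P$ can be computed from
$j$, $y$, and $|B|$. Thus $\K(P)\lea\K(j)+\ell+j$. Conversely, $y$ can be
computed from $P$, so $\K(P|\ch)\gea\ell$. Subtracting gives
$\I(\langle P\rangle;\ch)\lea j+\K(j)$.
\end{proof}

\subsection{Computable Projections}

As in \cite{Eps23}, a program $q$ \emph{computes} a projection $P$ if it lists
elementary projections $P_1,P_2,\dots$, each of the same rank as $P$, such
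that all entries of $P-P_t$ have absolute value at most $2^{-t}$. The term
$\I(P;\ch)$ denotes the minimum of $\I(q;\ch)$ over such programs.

\begin{cor}\label{cor}
Relative to $(n,m)$, every computable projection $P$ on $n$ qubits of rank
greater than $2^m$ satisfies
\[
\min_{\ket{\phi}\in\Img(P)}\Hq(\ket{\phi})\lel(n-m)+\I(P;\ch).
\]
\end{cor}

\begin{proof}
Let $t=2n-m+3$, and take $S$, $d$, and $D$ from the proof of
Theorem~\ref{thm:sharp}. Apply Lemma~\ref{lmm} to the partial computable map
that sends $q$ to $D(R)$, where $R$ is the $t$-th matrix listed by $q$. Taking
a program $q$ for $P$ that attains $\I(P;\ch)$, we get $\ket{\psi}\in D(P_t)$
with $\K(\ket{\psi})\lel\I(P;\ch)$. The operator norm of $P-P_t$ is at most
$2^{n-t}=2^{m-n-3}$, so $\bra{\psi}P\ket{\psi}\ge2^{m-n-3}$. Now apply
(\ref{eq:project}).
\end{proof}

\section{Quantum Data Compression}

The motivating application in \cite{Eps23} is Schumacher compression
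\cite{Sch95}. Consider a source of independent qubits with density matrix
$\rho$ and von Neumann entropy $h$, and fix $0<\delta<h$. Suppose a scheme
compresses blocks of $n$ qubits with computable projections $P^{(n)}$
satisfying $\Tr(P^{(n)}\rho^{\otimes n})\to1$. By the converse part of
Schumacher's theorem, for large $n$ the rank of $P^{(n)}$ exceeds $2^m$, where
$m=\lfloor n(h-\delta)\rfloor$. Corollary~\ref{cor} then gives a state
$\ket{\phi}\in\Img(P^{(n)})$ such that, relative to $(n,m)$,
\[
\Hq(\ket{\phi})\lel n(1-h+\delta)+\I(P^{(n)};\ch).
\]
The first term is a third of the one obtained from \cite{Eps23}.

\end{document}
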